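# Minimax Regret of Time-Varying Kernelized Bandits under an RKHS-Norm Variation Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit optimization of functions $f_1,\dots,f_T$ on $[0,1]^d$ that lie in the unit ball of a Matérn-$\nu$ reproducing kernel Hilbert space (RKHS) and have total variation at most $V$ in the RKHS norm. The known regret bounds for this problem differ by a polynomial factor, and Cai and Scarlett (2024) asked whether the upper bound can be improved. We close the gap. For every fixed positive noise level and $1\le V\le T$, the minimax dynamic regret is $\tilde\Theta(V^{1/3}T^{2/3})$ if $\nu\ge d$, and $\tilde\Theta(V^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}})$ if $\nu\le d$. Without noise, it is $\tilde\Theta(\sqrt{VT})$ if $\nu\ge d/2$, and $\tilde\Theta(V^{\nu/d}T^{1-\nu/d})$ otherwise. We also determine the dependence on the noise variance, except for one range of vanishing variances when $d/2<\nu<d$. Our algorithm tracks each spatial scale of the function separately, which lets it keep information about fine scales longer than information about coarse ones.

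## 1 Introduction

In a kernelized bandit, a learner maximizes an unknown function in an RKHS from noisy evaluations. When the function changes over time, performance is measured by the *dynamic regret*, which compares each action with the maximizer of the current function. The amount of change is limited by a *variation budget*
$$\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|\le V .$$

Two norms are used in this definition. For the supremum norm and the Matérn-$\nu$ kernel, the minimax regret is $\tilde\Theta(V^{\frac{\nu}{3\nu+d}}T^{\frac{2\nu+d}{3\nu+d}})$ (Cai and Scarlett, 2024; Iwazaki and Takeno, 2024). The RKHS norm, used by Zhou and Shroff (2021) and Deng et al. (2022), is more restrictive, because it charges more for a narrow change than for a wide change of the same height. Yet the best known upper bound for it is the one inherited from the supremum norm. Cai and Scarlett (2024) proved a smaller lower bound for the RKHS norm and left the following question open:

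> *Can a learner exploit a variation budget in the RKHS norm, and what is the minimax regret under such a budget?*

We show that it can, for every $\nu$ and $d$. Let $\sigma^2$ be the noise variance proxy, and write
$$\Delta=V/T,\qquad p=\max\{1,d/\nu\},\qquad q=\max\{2,d/\nu\}.$$
Our contributions are as follows.

- We reduce the bandit problem to online prediction problems, one for each accuracy and spatial scale. Solving them with a perceptron gives regret $\tilde O(T(\sigma^2\Delta)^{1/(2+q)}+T\Delta^{1/q})$. This is optimal when $\nu\le d/2$ or $\sigma^2\le\Delta$, and in particular without noise.
- Our main result replaces the perceptron by a restarted, reweighted predictor that may abstain. It gives regret $\tilde O(T(\sigma^2\Delta)^{1/(2+p)}+T\Delta^{1/(1+p)})$. This is optimal for all $\nu$ and $d$ at every fixed noise level, and at all noise levels when $\nu\ge d$. At $\nu=d$, for example, the bound improves from $V^{1/4}T^{3/4}$ to $V^{1/3}T^{2/3}$.
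- We give the variance-dependent lower bound behind these claims of optimality.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the RKHS $\mathcal H$, and also for the Euclidean ones. Unnamed constants $C,c$ depend only on $d$, $\nu$ and the length scale. The notation $\tilde O$ hides such constants and powers of $\log T$ with exponents depending on $d$ and $\nu$.

| Result | Regret | Variance-dependent | Requires $V$ |
|---|---|---|---|
| Hong et al. (2023) | $\tilde O(\mathcal I_T^{1/3}\,T\Delta^{1/3})$ | No | No |
| Iwazaki and Takeno (2024) | $\tilde O(T\Delta^{1/(3+d/\nu)})$ | No | Yes |
| **Theorem 4.5** | $\tilde O(T(\sigma^2\Delta)^{1/(2+q)}+T\Delta^{1/q})$ | Yes | Yes |
| **Theorem 5.4** | $\tilde O(T(\sigma^2\Delta)^{1/(2+p)}+T\Delta^{1/(1+p)})$ | Yes | Yes |
| Lower bound (Theorem 6.1; for fixed $\sigma$, Cai and Scarlett, 2024) | $\Omega(T(\sigma^2\Delta)^{1/(2+p)}+T\Delta^{1/q})$ | Yes | – |

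*Table 1: Dynamic regret for Matérn kernels under an RKHS-norm budget, with $\sigma^2\Delta\le1$. Here $\mathcal I_T$ is the maximum information gain.*

## 2 Related Work

### 2.1 Non-stationary Kernelized Bandits

Zhou and Shroff (2021) and Deng et al. (2022) analyze GP-UCB with restarts, sliding windows and discounting. Hong et al. (2023) adapt to an unknown budget, and Iwazaki and Takeno (2024) restart a phased elimination algorithm. These methods discard information about all spatial scales at the same rate. Bogunovic et al. (2016) and Mandl and Kekkonen (2026) study a different, Bayesian model of drift.

### 2.2 Variance-Dependent Bounds

Wei et al. (2016) and Zhang (2026) study the joint effect of variance and drift with finitely many arms. For linear bandits, Wang et al. (2024) restart a variance-weighted regression and limit its drift error by putting a floor on the variance. Section 5 uses restarts and a variance floor for the same purposes. Least squares can amplify drift (Zhao and Zhang, 2021), which is one of the obstacles we have to remove. Iwazaki and Takeno (2025) treat noiseless and heteroscedastic kernelized bandits with a fixed function.

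### 2.3 Techniques

We use the independent layers of Auer (2002) and Valko et al. (2013), barycentric spanners (Awerbuch and Kleinberg, 2008), and hierarchical interpolation and sparse tensor approximation (Bungartz and Griebel, 2004). The perceptron analysis in Section 4 is a standard tracking argument (Herbster and Warmuth, 2001).

Trading mistakes against abstentions goes back to Sayedi et al. (2010). Our predictor also uses step sizes proportional to coefficient magnitudes (Duttweiler, 2000) and a form of the energy inequality for least mean squares (Hassibi et al., 1996). Its analysis uses determinant counting (Abbasi-Yadkori et al., 2011) and a compression argument (Littlestone and Warmuth, 1986).

## 3 Problem Setting

Let $k$ be the Matérn kernel on $\mathcal X=[0,1]^d$ with smoothness $\nu>0$ and $k(x,x)=1$. Its spectral density is within constant factors of $(1+\|\omega\|^2)^{-\nu-d/2}$. Put $\phi(x)=k(x,\cdot)$, so that $f(x)=\langle\phi(x),f\rangle$ and $\|f\|_\infty\le\|f\|$.

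An oblivious adversary chooses $f_1,\dots,f_T\in\mathcal H$ with
$$\|f_t\|\le1,\qquad \sum_{t=1}^{T-1}\|f_{t+1}-f_t\|\le V,\qquad 1\le V\le T. \tag{1}$$
Other norm bounds are handled by rescaling. The *variation* of a time interval is the sum of $\|f_{t+1}-f_t\|$ over the consecutive rounds inside it.

In round $t$ the learner picks $x_t\in\mathcal X$ and observes $Y_t=f_t(x_t)+\eta_t$. The $\eta_t$ are independent, centered and $\sigma$-sub-Gaussian, where $\sigma\ge0$. The learner knows $k,T,V,\sigma$ and minimizes the expectation of
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}f_t(x)-f_t(x_t)\Big).$$

We fix a grid $A_0$ of size polynomial in $T$ such that every $\phi(x)$ is within $1/T$ of $\phi(A_0)$. Restricting play to $A_0$ adds at most $1$ to the regret. In the analysis we set $f_t=f_T$ for $t>T$, so that unfinished procedures can be completed.

## 4 Kernelized Bandits with Rough Kernels or Low Noise

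### 4.1 Reduction to Tracking

We first split a function into scales, using only its values on a given set of actions. Let $m$ be the number of monomials in $d$ variables of degree at most $\lfloor\nu\rfloor$, and let $\Lambda=2(m+1)$.

**Lemma 4.1.** There is a constant $C_0\ge1$ such that the following holds with $a_j=C_02^{-j\nu}$ and $D_j=m2^{jd}$. Every nonempty $A\subseteq A_0$ has families $G_j(A)\subset\mathcal H$, $j\ge0$, whose members we call *details*, such that:

(a) $1\le|G_j(A)|\le D_j$. Each $g\in G_j(A)$ has $\|g\|\le a_j$ and has the form $\sum_{i=0}^m\lambda_i\phi(x^i)$ with $x^i\in A$ and $\|\lambda\|_1\le\Lambda$.

(b) Each $x\in A$ has coefficients $\mu_g(x)$ with $\sum_{g\in G_j(A)}|\mu_g(x)|\le2m$ for every $j$, and
$$\Big\|\phi(x)-\sum_{j\le J}\sum_{g\in G_j(A)}\mu_g(x)g\Big\|\le a_{J+1}\quad\text{for every }J\ge0.$$

(c) For every $r\in(0,C_0]$ there is a subspace $E(r)$ of dimension at most $Cr^{-p}$ that is within distance $r$ of all details of all sets $A$.

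*Proof.* See Appendix A. ∎

Fine scales have many details, but the value $\langle g,f_t\rangle$ of each one has total variation at most $a_jV$. Note that $D_j\le Ca_j^{-p}$ and $D_j\le Ca_j^{-q}$.

The algorithm has layers $\ell=0,\dots,L$ with accuracies $\epsilon_\ell=2^{-\ell}$. Define
$$J_\ell=\min\{J\ge0:a_{J+1}\le\epsilon_\ell/2\},\qquad \gamma_\ell=\frac{\epsilon_\ell}{16m(J_\ell+1)} .$$
Then $a_j\ge\gamma_\ell$ for $j\le J_\ell$.

Each pair $(\ell,j)$ with $j\le J_\ell$ has its own *tracker*. When offered a family of details, a tracker either abstains or predicts a value $\hat y(g)$ for every member. It then runs one *probe*, which measures one detail by playing its points $x^0,\dots,x^m$ for a fixed total of $n_\ell$ rounds. A tracker sees only its own probes.

**Algorithm 1: Layered Detail Elimination**

*Input:* $L$, and powers of two $P_0\ge\dots\ge P_L=1$. For blocks $b=0,1,2,\dots$:

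1. Call layer $\ell$ *awake* if $P_\ell$ divides $b$.
2. For each awake $\ell$ in increasing order, offer $G_j(A_\ell)$ to tracker $(\ell,j)$ for all $j\le J_\ell$. Treat an abstention as predicting zero. Set
$$\hat f_\ell(x)=\sum_{j\le J_\ell}\sum_{g\in G_j(A_\ell)}\mu_g(x)\hat y(g),\qquad A_{\ell+1}=\Big\{x\in A_\ell:\hat f_\ell(x)\ge\max_{A_\ell}\hat f_\ell-2\epsilon_\ell\Big\}.$$
3. In a fixed order, each tracker of each awake layer runs its probe.

The assignment of rounds to trackers is deterministic. Hence the whole sequence of sets $A_\ell$ depends only on the noise and internal randomness of the layers with index less than $\ell$.

A *period* of a layer lasts from one awakening to the next. A period is *accurate* for a tracker if the tracker does not abstain and $|\hat y(g)-\langle g,f_t\rangle|\le4\gamma_\ell$ for all offered $g$ and all rounds $t$ of the period.

**Lemma 4.2.** Let $L=O(\log T)$ and $n_0\le\dots\le n_L$. Suppose each tracker of layer $\ell$ has at most $N_\ell$ inaccurate periods in expectation. Then
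$$\mathbb E\,\mathrm{Regret}(T)=\tilde O\left(\sum_{\ell=0}^L\epsilon_\ell\Big[\frac{Tn_\ell}{P_\ell n_L}+P_\ell n_L(1+N_\ell)\Big]\right).$$

*Proof.* See Appendix B. ∎

From now on we fix one tracker and write $a=a_j$, $D=D_j$, $\gamma=\gamma_\ell$ and $\theta=\gamma/(6\Lambda)$. Whenever our trackers do not abstain, they *audit*: they probe a uniformly random offered detail $g$. The audit is a *mistake* if the probe returns a value $y$ with $|y-\hat y(g)|>3\gamma$. Its sign is $\chi=\operatorname{sign}(y-\hat y(g))$.

A period is *calm* if its variation is at most $\theta$. A probe is *reliable* if, in a calm period, it returns with probability at least $1/2$ a value within $\gamma$ of $\langle g,f_t\rangle$ for all $t$ in that period.

**Lemma 4.3.** With a reliable probe, the expected number of inaccurate periods is at most
$$V/\theta+\mathbb E[\#\text{abstentions}]+2D\,\mathbb E[\#\text{mistakes}].$$

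*Proof.* See Appendix B. ∎

### 4.2 A Perceptron Tracker

Our first probe, the *checked probe*, tests whether the function moved during the measurement. For a large constant $C$, it uses $S=\lceil C\log 2T\rceil$ segments, each of $1+\lceil C\sigma^2\theta^{-2}\log 2T\rceil$ rounds.

In segment $s$, it draws $i_s$ uniformly from $\{0,\dots,m\}$, plays $x^{i_s}$ throughout, and records the average reward $\bar Y_s$. It returns nothing if some index is never drawn, or if two averages with the same index differ by more than $3\theta$. Otherwise it returns $y=\sum_i\lambda_i\bar Y_{s(i)}$, where $s(i)$ is the first segment with index $i$.

The *perceptron tracker* keeps $u\in\mathcal H$, initially zero, and always predicts $\hat y(g)=\langle g,u\rangle$. After a mistake, it replaces $u$ by the projection of $u+\chi\gamma g/a^2$ onto the unit ball.

**Lemma 4.4.** The perceptron tracker with the checked probe has $\tilde O(V\gamma^{-q})$ inaccurate periods in expectation.

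**Theorem 4.5.** With these trackers and suitable $L$ and $P_\ell$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Regret}(T)=\tilde O\big(T(\sigma^2\Delta)^{1/(2+q)}+T\Delta^{1/q}\big).$$

*Proof.* See Appendix C for both statements. ∎

**Remark 4.6.** For smooth kernels and fixed noise, Theorem 4.5 gives only $V^{1/4}T^{3/4}$. The perceptron's bound is $(a/\gamma)^2$ mistakes per unit of variation, and the optimal rate calls for $a/\gamma$. The mistake bound cannot contain a dimension factor either, since Lemma 4.3 multiplies it by $D$. Abstentions are not multiplied by $D$, so the next section moves the dependence on dimension into the abstentions.

## 5 Kernelized Bandits with General Smoothness

### 5.1 A Probe with a Variance Floor

The *cyclic probe* plays $x^0,\dots,x^m$ in consecutive rounds and repeats this cycle
$$R=\big\lceil\Lambda/\gamma+160\Lambda^2\sigma^2\gamma^{-2}\log2T\big\rceil$$
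times. Thus it samples as if the variance were at least of order $\gamma$. If the cycles start at $t_1,\dots,t_R$, it returns $y=R^{-1}\sum_s\sum_i\lambda_iY_{t_s+i}$. With $F=R^{-1}\sum_sf_{t_s}$, we have
$$y=\langle g,F\rangle+\gamma(\beta+\xi). \tag{2}$$

Here $\gamma\beta=R^{-1}\sum_{s,i}\lambda_i(f_{t_s+i}-f_{t_s})(x^i)$. Since $R\ge\Lambda/\gamma$, the bias $|\beta|$ is at most the variation during the probe. The noise $\xi$ is sub-Gaussian with variance proxy at most $1/(160\log2T)$. In a calm period, $|y-\langle g,f_t\rangle|\le\Lambda\theta+\gamma|\xi|$, so the probe is reliable.

### 5.2 A Restarted Reweighted Tracker

Let $\kappa=a/\gamma\ge1$. In this subsection and in Appendix D, we divide details by $a$, divide measurements and predictions by $\gamma$, and multiply the averages $F$ by $\kappa$. Then $\|g\|\le1$, equation (2) reads $y=\langle g,F\rangle+\beta+\xi$, and a mistake means $|y-\hat y|>3$. Variation is still measured in the original units.

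The tracker stores a list of entries $(g_s,y_s,w_s,u_s,v_s)$. The element $u_s\in\mathcal H$ estimates the drift between entries $s-1$ and $s$, and the weight $w_s$ reflects how large that drift appears to be. The scalar $v_s$ estimates the error in $y_s$. A new entry starts with $w_s=1/T$, $u_s=0$ and $v_s=0$.

For a coefficient vector $c$ indexed by the list, define
$$z_r(c)=\sum_{s\ge r}c_sg_s,\qquad Q_0(c)=\sum_s\big(c_s+\langle g_s,z_{s+1}(c)\rangle\big)^2,\qquad Q(c)=Q_0(c)+\sum_rw_r\|z_r(c)\|^2 .$$
A change $h$ in the function just before entry $r$ shifts $\sum_sc_sy_s$ by $\langle z_r(c),h\rangle$. The form $Q_0$ controls all these shifts, together with the noise.

**Lemma 5.1.** For every $c$, we have $\max_r\|z_r(c)\|^2\le Q_0(c)$ and $\|c\|^2\le4Q_0(c)$. The matrix of $Q_0$ has determinant $1$.

**Algorithm 2: Restarted Reweighted Tracker**

Set $M=8\kappa\log_2(16\kappa T)+16$. Start with an empty list and $K=0$. In each period, with $n$ the current length of the list:

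1. For each offered $g$, treat $g$ as a new entry $n+1$, and let $c(g)$ minimize $Q(c)$ subject to $c_{n+1}=1$.
2. If $Q(c(g))>9$ for some $g$, abstain. Probe the first such $g$, append it with its measurement, and end the period.
3. Otherwise, for each $g$ and with $c=c(g)$, predict
$$\hat y(g)=\sum_{r\le n}\big[\langle z_r(c),u_r\rangle+c_r(v_r-y_r)\big].$$
4. Audit. If there is no mistake, change nothing. After a mistake on $g$ with sign $\chi$, append $g$ with its measurement and increase $K$ by one. Then, with $c=c(g)$, update each entry $r\le n+1$ in this order:
$$u_r\leftarrow u_r+\tfrac{\chi}{3}w_rz_r(c),\qquad v_r\leftarrow v_r+\tfrac{\chi}{12}c_r,\qquad w_r\leftarrow\max\{w_r,\|u_r\|\}.$$
5. If $\Gamma:=K+\sum_r(w_r-1/T)>M$, restart with an empty list and $K=0$.

An *epoch* is the time between two restarts. Each epoch has at most $M+1$ mistakes. The next two lemmas bound the number of epochs and the number of abstentions.

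**Lemma 5.2.** With probability at least $1-T^{-3}$, every completed epoch has variation greater than $1$.

**Lemma 5.3.** Every epoch has $\tilde O(\gamma^{-p})$ abstentions.

These lemmas give our main result.

**Theorem 5.4.** With Algorithm 2, the cyclic probe, $P_\ell=1$ and suitable $L$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Regret}(T)=\tilde O\big(T(\sigma^2\Delta)^{1/(2+p)}+T\Delta^{1/(1+p)}\big).$$

*Proof.* See Appendix D for Lemmas 5.1–5.3 and the theorem. ∎

**Remark 5.5.** All stored elements of $\mathcal H$ are combinations of $\phi(x)$ with $x\in A_0$, and step 1 amounts to solving linear systems. For fixed $d$ and $\nu$, both algorithms use polynomially many arithmetic operations and kernel evaluations in $T$.

## 6 Lower Bound and Minimax Rates

**Theorem 6.1.** Let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. For every learner there is a sequence satisfying (1) with
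$$\mathbb E\,\mathrm{Regret}(T)\ge cT\Big(\min\{1,(\sigma^2\Delta)^{1/(2+p)}\}+\Delta^{1/q}\Big).$$

*Proof.* See Appendix E. The constructions follow Scarlett et al. (2017), Cai and Scarlett (2024) and Wei et al. (2016), with the dependence on $\sigma$ made explicit. ∎

**Corollary 6.2.** For fixed $\sigma>0$, the minimax regret is
$$\tilde\Theta\big(V^{1/3}T^{2/3}\big)\ \text{ if }\nu\ge d,\qquad \tilde\Theta\big(V^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}\big)\ \text{ if }\nu\le d .$$
More generally, Theorem 6.1 is tight up to logarithmic factors, except possibly when both $d/2<\nu<d$ and $\Delta<\sigma^2<\Delta^{1/(1+p)}$.

*Proof.* Theorem 5.4 matches the lower bound if $p=1$. It also matches if $\sigma^2\ge\Delta^{1/(1+p)}$, because its first term then dominates. For fixed $\sigma>0$, that term dominates up to a constant depending on $\sigma$. Theorem 4.5 matches if $p\ge2$, because then $p=q$. If $p<2$ and $\sigma^2\le\Delta$, it gives $\tilde O(T\Delta^{1/2})$, which matches as well. ∎

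**Remark 6.3.** If $\nu\le d$ and $V=O(1)$, the rate at fixed noise equals the stationary lower bound $T^{\frac{\nu+d}{2\nu+d}}$ of Scarlett et al. (2017). A constant RKHS-norm budget then costs only logarithmic factors. A constant supremum-norm budget costs a polynomial factor.

## 7 Conclusion and Future Work

We determined the minimax regret of Matérn bandits under an RKHS-norm variation budget, up to logarithmic factors, at every fixed noise level and without noise. The range of vanishing variances excluded in Corollary 6.2 remains open. Our algorithms use $V$ to set the number of layers and their schedule, and we do not know whether the same rates are attainable without it.

## Appendix A. Proof of Lemma 4.1

Suppose that points $x^i$ lie in a set of diameter $h$, and that $\sum_i\lambda_iP(x^i)=0$ for every polynomial $P$ of degree at most $\lfloor\nu\rfloor$. Taylor's theorem gives
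$$\Big|\sum_i\lambda_ie^{\mathrm i\omega\cdot x^i}\Big|\le\|\lambda\|_1\min\{1,(h\|\omega\|)^{\lfloor\nu\rfloor+1}\}.$$
By the spectral representation of $k$, and since $\lfloor\nu\rfloor+1>\nu$,
$$\Big\|\sum_i\lambda_i\phi(x^i)\Big\|^2\le C\|\lambda\|_1^2\int\frac{\min\{1,(h\|\omega\|)^{2\lfloor\nu\rfloor+2}\}}{\|\omega\|^{2\nu+d}}\,d\omega\le C\|\lambda\|_1^2h^{2\nu}. \tag{3}$$

Let $\pi(x)\in\mathbb R^m$ be the vector of monomials. Partition $\mathcal X$ into dyadic cubes of side $2^{-j}$. For each cube $B$ that meets $A$, choose a $2$-approximate barycentric spanner $Z_B\subseteq A\cap B$. This means that $\pi(Z_B)$ is a basis of the span of $\pi(A\cap B)$, and that
$$\pi(x)=\sum_{z\in Z_B}\mu_z(x)\pi(z),\qquad|\mu_z(x)|\le2\qquad(x\in A\cap B).$$
A basis of maximal volume has this property by Cramer's rule. Awerbuch and Kleinberg (2008) give a polynomial-time construction.

For $x\in A\cap B$, put $\phi_j(x)=\sum_{z\in Z_B}\mu_z(x)\phi(z)$, and put $\phi_{-1}=0$. By (3), for a large enough $C_0$,
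$$\|\phi(x)-\phi_j(x)\|\le a_{j+1}\qquad(j\ge-1). \tag{4}$$
Let $G_j(A)$ consist of the elements $\phi(z)-\phi_{j-1}(z)$, where $z$ ranges over the spanners at scale $j$. This proves (a).

On $A\cap B$, the element $\phi_{j-1}(x)$ is a linear function of $\pi(x)$. Therefore
$$\sum_{z\in Z_B}\mu_z(x)\big(\phi(z)-\phi_{j-1}(z)\big)=\phi_j(x)-\phi_{j-1}(x).$$
Summing over $j\le J$ and using (4) proves (b).

For (c), take the least $j\ge0$ with $\Lambda a_{j+1}\le r$. Let $E(r)$ be spanned by the $\phi(z)$, where $z$ ranges over the scale-$j$ spanners of $A_0$. Its dimension is at most $m2^{jd}\le Cr^{-p}$. By (4) and (a), it is within $\Lambda a_{j+1}\le r$ of every detail. ∎

## Appendix B. Proofs of Lemmas 4.2 and 4.3

**Proof of Lemma 4.2.** Call layer $\ell$ accurate at round $t$ if the current period is accurate for all its trackers. In that case Lemma 4.1(b) gives, for $x\in A_\ell$,
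$$|\hat f_\ell(x)-f_t(x)|\le2m(J_\ell+1)\cdot4\gamma_\ell+\epsilon_\ell/2=\epsilon_\ell .$$

Suppose layers $0,\dots,\ell-1$ are accurate at $t$. By induction, $A_\ell$ contains the maximizers of $f_t$ over $A_0$, and each point of $A_\ell$ is within $4\epsilon_{\ell-1}=8\epsilon_\ell$ of that maximum. The bound $8\epsilon_\ell$ also holds for $\ell=0$.

The sets $A_\ell$ are nested. So a round played by layer $\ell$ has regret at most $8\epsilon_{\ell'}+1/T$, where $\ell'$ is the smaller of $\ell$ and the first inaccurate layer. Hence
$$\mathrm{Regret}(T)\le1+8\sum_\ell\epsilon_\ell\big(\#\{\text{rounds played by layer }\ell\}+\#\{\text{rounds at which layer }\ell\text{ is inaccurate}\}\big).$$

A block has between $n_L$ and $(L+1)(J_L+1)n_L$ rounds. The first count is therefore at most $(J_\ell+1)n_\ell(T/(P_\ell n_L)+1)$. The second has expectation at most $(J_\ell+1)N_\ell\cdot P_\ell(L+1)(J_L+1)n_L$. Since $J_L=O(\log T)$ and $n_\ell\le n_L$, the claim follows. ∎

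**Proof of Lemma 4.3.** At most $V/\theta$ periods are not calm. Consider a calm, inaccurate period without abstention. Whether a period is of this kind is determined before its audit. With conditional probability at least $1/D$, the audit picks a detail whose prediction is off by more than $4\gamma$ at some round of the period. A reliable probe then yields a mistake with probability at least $1/2$. Summing over periods proves the lemma. ∎

## Appendix C. Proofs of Lemma 4.4 and Theorem 4.5

We will use the following fact twice. Let $F_1,F_2,\dots$ be averages of the $f_t$ over sets of rounds that lie in successive disjoint subintervals of an interval $I$. Then
$$\sum_r\|F_{r+1}-F_r\|\le\text{the variation of }I. \tag{5}$$
Indeed, write $F_r=\mathbb Ef_{t_r}$ for random times $t_1<t_2<\cdots$ and apply Jensen's inequality.

**Proof of Lemma 4.4.** Consider one checked probe, and let $\bar f_s$ be the average of $f_t$ over segment $s$. Call a tuple of segments $(s_0,\dots,s_m)$ *incoherent* if every segment $s$ has an index $i$ with $|\bar f_s(x^i)-\bar f_{s_i}(x^i)|>5\theta$. For a fixed incoherent tuple, the probability that no segment draws such an index is at most $e^{-S/(m+1)}$. There are at most $S^{m+1}$ tuples.

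For large $C$, the following therefore hold together with probability at least $1-(2T)^{-3}$:

- Every index is drawn.
- Every segment has $|\bar Y_s-\bar f_s(x^{i_s})|\le\theta$.
- For every incoherent tuple, some segment draws an index that witnesses the incoherence.

Work on this event. In a calm period the check is passed, and $|y-\langle g,f_t\rangle|\le2\Lambda\theta\le\gamma$ throughout the period. So the probe is reliable.

In any period, passing the check implies $|\bar f_s(x^{i_s})-\bar f_{s(i_s)}(x^{i_s})|\le5\theta$ for all $s$. The tuple $(s(0),\dots,s(m))$ is then not incoherent. Hence some segment average $F$ satisfies $|y-\langle g,F\rangle|\le6\Lambda\theta=\gamma$.

Suppose the event holds for all of the tracker's probes. At a mistake we have $\chi\langle g,F-u\rangle>2\gamma$, so the update decreases $\|u-F\|^2$ by at least $3\gamma^2/a^2$. Replacing $F$ by the average $F'$ of the next mistake increases it by at most $4\|F'-F\|$. By (5), there are at most $(4+4V)a^2/(3\gamma^2)$ mistakes. The complementary event adds at most $1$ in expectation.

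Finally, $Da^2/\gamma^2\le Ca^{2-q}\gamma^{-2}\le C\gamma^{-q}$, because $a\ge\gamma$ and $q\ge2$. Lemma 4.3 completes the proof. ∎

**Proof of Theorem 4.5.** We may assume that $\epsilon^*=(\sigma^2\Delta)^{1/(2+q)}+\Delta^{1/q}$ is less than $1$. Choose $L$ so that $\epsilon:=\epsilon_L\in(\epsilon^*/2,\epsilon^*]$. Put $\bar n=1+\sigma^2/\epsilon^2$, and let $P_\ell$ be the least power of two that is at least $\max\{1,\epsilon_\ell/(\epsilon\bar n)\}$.

We apply Lemma 4.2 with $n_\ell=\tilde\Theta(1+\sigma^2/\epsilon_\ell^2)$ and $N_\ell=\tilde O(V\epsilon_\ell^{-q})$. Up to logarithmic factors, the two terms of layer $\ell$ are at most
$$\frac{T(\epsilon_\ell+\sigma^2/\epsilon_\ell)}{P_\ell\bar n}\le2\epsilon T\qquad\text{and}\qquad\Big(\bar n+\frac{\epsilon_\ell}{\epsilon}\Big)V\epsilon_\ell^{1-q}\le2\bar nV\epsilon^{1-q}.$$
The last expression equals $2\epsilon T(\Delta\epsilon^{-q}+\sigma^2\Delta\epsilon^{-2-q})=O(\epsilon T)$. ∎

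## Appendix D. Proofs for Section 5

### D.1 Proof of Lemma 5.1

Write $z_s=z_s(c)$ and $\rho_s=c_s+\langle g_s,z_{s+1}\rangle$. Since $\|g_s\|\le1$,
$$\|z_s\|^2-\|z_{s+1}\|^2\le2c_s\rho_s-c_s^2\le\min\{\rho_s^2,\ 2\rho_s^2-c_s^2/2\}.$$
Summing the first bound over $s\ge r$ gives $\|z_r\|^2\le Q_0(c)$. Summing the second over all $s$ gives $0\le2Q_0(c)-\|c\|^2/2$. The map $c\mapsto\rho$ is triangular with unit diagonal, so the determinant is $1$. ∎

### D.2 Proof of Lemma 5.2

Fix an epoch, and write its entries as $y_s=\langle g_s,F_s\rangle+e_s$ with $e_s=\beta_s+\xi_s$. Put $h_1=F_1$ and $h_r=F_r-F_{r-1}$ for $r\ge2$.

**Step 1: the noise.** Condition on the noise and randomness of all layers with smaller index, and on the random numbers used for this tracker's audits. This fixes the offered families and the detail that would be audited in each period. The noise in the tracker's own rounds remains independent and sub-Gaussian.

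A *transcript of length $K$* consists of the starting period of an epoch, together with the periods and signs of its first $K$ mistakes. There are at most $T(2T)^K\le(2T)^{2K}$ transcripts of length $K\ge1$.

Neither $Q$ nor the updates of $u,v,w$ use the measurements, except through the times and signs of mistakes. By induction over periods, a transcript therefore determines the stored details, the periods in which they were probed, and the vector $v$ after the $K$-th mistake.

For a fixed transcript, $v^\top\xi$ is thus sub-Gaussian with variance proxy $\|v\|^2/(160\log2T)$. It exceeds $\|v\|\sqrt K/4$ with probability at most $(2T)^{-5K}$. By a union bound, with probability at least $1-T^{-3}$,
$$v^\top\xi\le\|v\|\sqrt K/4\quad\text{after every mistake of every epoch.} \tag{6}$$

Assume (6), and suppose that the epoch has had variation at most $1$ so far. We show that $\Gamma\le M$, so that no restart occurs. By (2) and (5),
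$$\sum_r\|h_r\|\le H:=2\kappa,\qquad\|\beta\|\le\|\beta\|_1\le1 .$$

**Step 2: the updates of $u$ and $v$.** Define
$$\Psi=\sum_r\frac{\|u_r\|^2-2\langle u_r,h_r\rangle}{w_r}+4\big(\|v\|^2-2v^\top e\big).$$
It starts at zero and does not change when an entry is appended. At a mistake, with $c=c(g)$ and $z_r=z_r(c)$, summation by parts gives
$$y_{n+1}-\hat y(g)=\underbrace{\sum_r\langle z_r,h_r-u_r\rangle}_{\text{drift}}+\underbrace{c^\top(e-v)}_{\text{measurement error}} .$$
With the weights held fixed, updating $u$ and $v$ changes $\Psi$ by
$$-\frac23|y_{n+1}-\hat y(g)|+\frac19\Big(\sum_rw_r\|z_r\|^2+\frac{\|c\|^2}{4}\Big)\le-2+\frac{Q(c)}9\le-1 .$$
The first inequality uses Lemma 5.1 and the definition of a mistake. The second holds because the tracker did not abstain.

**Step 3: the update of the weights.** Before a mistake, $\|u_r\|\le w_r$. Lemma 5.1 gives $\|z_r\|\le3$, so a weight at most doubles. If $w_r$ increases from $w$ to $w'=\|u_r\|$, then $\Psi$ changes by
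$$\Big(\frac1{w'}-\frac1w\Big)\big(w'^2-2\langle u_r,h_r\rangle\big)\le-\frac{w'-w}{w}\big(w'-2\|h_r\|\big).$$

If $w'>4\|h_r\|$, this is at most $-(w'-w)/2$. Otherwise it is at most $-(w'-w)+2\|h_r\|\log_2(w'/w)$, because $x\le\log_2(1+x)$ on $[0,1]$. For each $r$, the logarithms in the second case sum to at most $\log_2(4HT)$. Together with Step 2, this gives
$$\Psi\le-K-\frac12\sum_r(w_r-1/T)+2H\log_2(4HT). \tag{7}$$

**Step 4: a lower bound on $\Psi$.** Since $\|u_r\|\le w_r$, the first sum in $\Psi$ is at least $-2H$. By (6), $v^\top e\le\|v\|(1+\sqrt K/4)$. Hence
$$\Psi\ge-2H-4(1+\sqrt K/4)^2\ge-2H-8-K/2 .$$
Comparing with (7) gives $\Gamma\le4H\log_2(8HT)+16=M$. ∎

### D.3 Proof of Lemma 5.3

Consider the list just after the $U$-th abstention of an epoch. At that time $\Gamma\le M$. The list therefore has $n\le\min\{T,U+M\}$ entries, and its weights sum to at most $W:=M+1$.

Write the matrix of $Q$ as $\mathbf Q_0+\mathbf G$, where $\mathbf G$ is the Gram matrix of the vectors
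$$b_s\otimes g_s,\qquad b_s=\big(\sqrt{w_r}\,\mathbf 1\{r\le s\}\big)_{r\le n}\in\mathbb R^n .$$

**Step 1: abstentions force a large determinant.** By Schur complements,
$$\det(\mathbf Q_0+\mathbf G)=\prod_{s=1}^n\min\{Q(c):c_s=1,\ c_r=0\text{ for }r>s\}.$$
Each factor is at least $1$, because the $s$-th term of $Q_0$ equals $1$. The factor of an abstention exceeded $9$ when it was appended, and the weights have only increased since. Lemma 5.1 gives $\det\mathbf Q_0=1$ and $\mathbf Q_0\succeq\mathbf I/4$. Therefore
$$9^U\le\det(\mathbf Q_0+\mathbf G)\le\det(\mathbf I+4\mathbf G). \tag{8}$$

**Step 2: $\mathbf G$ is close to a matrix of low rank.** Let $I$ be the least integer with $4^I\ge8W$. Put $E_0=\{0\}$ and $E_i=E_{i-1}+E(a2^{-i})$. By Lemma 4.1(c), $\dim E_i\le Ca^{-p}2^{ip}$, and every normalized detail is within $2^{-i}$ of $E_i$. The component of $g_s$ in $E_i\ominus E_{i-1}$ therefore has norm at most $2^{1-i}$. Its component orthogonal to $E_I$ has norm at most $2^{-I}$.

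For the first tensor factor, $\|b_s-b_{s'}\|^2=\big|\|b_s\|^2-\|b_{s'}\|^2\big|$ and $\|b_s\|^2\in[0,W]$. Divide $[0,W]$ into $S_i=\lceil32IW4^{-i}\rceil$ equal intervals. From each interval that contains some $\|b_s\|^2$, pick one such $b_s$. These vectors span a space $B_i$ of dimension at most $S_i$, which is within squared distance $W/S_i$ of every $b_s$.

Let $\mathcal S=\bigoplus_{i=1}^IB_i\otimes(E_i\ominus E_{i-1})$. By orthogonality,
$$\operatorname{dist}(b_s\otimes g_s,\mathcal S)^2\le\sum_{i=1}^I4^{1-i}\frac{W}{S_i}+4^{-I}W\le\frac14 .$$
Since $4^I<32W$, we have $S_i\le64IW4^{-i}$. As $W=\tilde O(a/\gamma)$ and $\max\{1,p/2\}\le p$, it follows that
$$\dim\mathcal S\le CIWa^{-p}\sum_{i=1}^I2^{i(p-2)}\le CI^2a^{-p}W^{\max\{1,p/2\}}=\tilde O(\gamma^{-p}).$$

**Step 3: conclusion.** Projecting onto $\mathcal S$ and onto its complement splits $\mathbf G$ into positive semidefinite matrices $\mathbf G_1+\mathbf G_2$. They satisfy $\operatorname{rank}\mathbf G_1\le\dim\mathcal S$, $\operatorname{tr}\mathbf G_1\le TW$ and $\operatorname{tr}\mathbf G_2\le n/4$. By (8),
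$$U\log9\le\log\det(\mathbf I+4\mathbf G_1)+4\operatorname{tr}\mathbf G_2\le\dim\mathcal S\cdot\log(1+4TW)+U+M .$$
Since $\log9>2$ and $M=\tilde O(1/\gamma)$, we get $U=\tilde O(\gamma^{-p})$. ∎

### D.4 Proof of Theorem 5.4

On the event of Lemma 5.2, a tracker has at most $V+1$ epochs. Outside that event it has at most $T$ mistakes and abstentions, which add at most $1$ in expectation. Also,
$$D(M+1)=\tilde O(a^{1-p}/\gamma)=\tilde O(\gamma^{-p}),$$
because $a\ge\gamma$ and $p\ge1$. Lemmas 4.3 and 5.3 now give $N_\ell=\tilde O(V\epsilon_\ell^{-p})$.

We may assume that $\epsilon^*=(\sigma^2\Delta)^{1/(2+p)}+\Delta^{1/(1+p)}$ is less than $1$. Choose $L$ so that $\epsilon:=\epsilon_L\in(\epsilon^*/2,\epsilon^*]$. The cyclic probe has $n_\ell=\tilde\Theta((\epsilon_\ell+\sigma^2)/\epsilon_\ell^2)$, so $\epsilon_\ell n_\ell=\tilde O(\epsilon n_L)$. Moreover, $\epsilon_\ell^{1-p}\le\epsilon^{1-p}$. Lemma 4.2 with $P_\ell=1$ yields
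$$\mathbb E\,\mathrm{Regret}(T)=\tilde O\big(\epsilon T+V(\epsilon+\sigma^2)\epsilon^{-1-p}\big)=\tilde O(\epsilon T).\qquad∎$$

## Appendix E. Proof of Theorem 6.1

Fix a smooth function $\psi$ supported in $(0,1)^d$ with $0\le\psi\le1$ and $\max\psi=1$. The Fourier formula for the RKHS norm gives $\|\psi(n\,\cdot)\|\le n^\nu/c_0$ for all $n\ge1$, with a constant $c_0\in(0,1]$. The same bound holds for translates.

Divide $\mathcal X$ into $n^d$ equal cells, where $n\ge4$. For $\beta\in(0,1/2]$, each cell $i$ supports a bump $\psi_i$ of height $\epsilon=c_0\beta n^{-\nu}$ and norm at most $\beta$. It suffices to bound the regret from below against random sequences built from these bumps.

**A hidden bump.** Divide time into intervals of length $w=\lceil2\beta/\Delta\rceil$. On each interval, let $f_t$ be one bump, chosen uniformly and independently. The variation is at most $2\beta T/w\le V$.

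Fix an interval and the history before it. Let $\mathbb P_i$ be the law of the actions in the interval under $\psi_i$, and let $\mathbb P_0$ be their law under the zero function. Let $\tau_i$ be the expected number of plays in cell $i$ during the first $w-1$ rounds under $\mathbb P_0$. Coupling and Pinsker's inequality give
$$\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\min\Big\{\tau_i,\frac{\epsilon}{2\sigma}\sqrt{\tau_i}\Big\},\qquad\sum_i\tau_i\le\frac{2\beta}{\Delta},$$
where the second entry of the minimum is omitted if $\sigma=0$. Suppose that
$$\frac{2\beta}{\Delta}\le\frac{n^d}{4}\max\Big\{1,\frac{\sigma^2}{\epsilon^2}\Big\}. \tag{9}$$
Then the average total variation distance is at most $1/4$. In each round, the learner plays in the correct cell with probability at most $n^{-d}+1/4\le1/2$. Its regret is therefore at least $\epsilon T/2$.

Each of the following choices satisfies (9). The first two are needed only for $\sigma>0$.

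- Take $n=4$ and $\beta=\frac12\min\{1,(\sigma^2\Delta)^{1/3}\}$. Then $\epsilon\ge c\min\{1,(\sigma^2\Delta)^{1/3}\}$.
- Take $n=\max\{4,\lceil(\sigma^2\Delta)^{-1/(2\nu+d)}\rceil\}$ and $\beta=\frac12$. Then $\epsilon\ge c\min\{1,(\sigma^2\Delta)^{\nu/(2\nu+d)}\}$.
- Take $n=\lceil4\Delta^{-1/d}\rceil$ and $\beta=\frac12$. Then $\epsilon\ge c\Delta^{\nu/d}$.

**A brief improvement.** Take $n=4$, $\beta=1/16$ and $w=\lfloor\Delta^{-1/2}\rfloor$. Form $\lfloor T/w^2\rfloor\le4V$ phases, each consisting of $w$ intervals of length $w$. The default function is $\psi_1$. In each phase, independently with probability $1/2$, the function equals $\psi_1+2\psi_2$ on one uniformly chosen interval. The variation is at most $4V\cdot4\beta=V$.

Fix a phase and the history before it. Let $\tau$ be the expected number of plays in cell $2$ when the default function is used throughout the phase. In that case the regret is at least $\epsilon\tau$.

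If instead an interval is chosen, the two runs can be coupled until cell $2$ is played in that interval. With probability at least $1-\tau/w$ this never happens, and the regret is then at least $\epsilon w$.

Each phase therefore costs at least $\frac12\epsilon\tau+\frac12\epsilon(w-\tau)=\epsilon w/2$ in expectation. The total is at least $\epsilon T/(4w)\ge cT\Delta^{1/2}$.

Taking the largest of the four bounds proves the theorem. ∎
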